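# The Exact Worst-Case Order of Continuous Estimators for Nonlinear Systems with Local Observers under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-observer estimators tolerate attacks on $q$ of $p$ sensors by running observers for combinatorially many sensor subsets. We ask how much of this memory another design could save. Suppose that disturbances and noise are bounded, and that every set of $p-2q$ sensors admits a local input-to-state stable observer of order at most $\ell$ with a continuous update. We prove that the least order of an estimator with a continuous update and bounded error is, in the worst case, exactly $\ell\binom{p}{2q}$. For $\ell=1$, the worst case is attained by a scalar linear plant with specially constructed smooth sensors, scheduled by a known periodic input. For estimators with arbitrary updates, the same count is a lower bound on the number of stored bits. When smaller sensor sets admit observers and $\ell\ge p$, we determine the worst-case order within a factor $O(p)$. The construction also bounds the memory needed to isolate attacks without false accusations.

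**Keywords:** Nonlinear observers; multi-observer; sensor attacks; lower bounds.

## 1. Introduction

A controller that receives its measurements over a network cannot be sure that all of them are genuine. Redundant sensors offer protection: the state of a linear system can be recovered under attacks on $q$ of its $p$ sensors precisely when it is observable from every $p-2q$ of them [1, 2]. The cost of exploiting this redundancy in real time is less well understood, particularly for nonlinear systems.

Chong, Wakaiki and Hespanha [3] use one observer for each set of $p-q$ sensors and one for each set of $p-2q$ sensors. Yang, Murguia, Kuijper and Nešić [4] show that this scheme works for any discrete-time nonlinear system whose sensor subsets admit local, practical, input-to-state stable (ISS) observers. Their bank has $\binom pq+\binom p{2q}$ members. The same architecture is used in [5, 6], and [5] lists reducing the number of observers as future work.

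Large reductions are known under additional structure. One partial observer per sensor suffices for linear time-invariant systems [7] and for uniformly observable nonlinear systems [8, 9]. For linear systems, one can also switch among the subsets [10]. Secure state reconstruction is NP-hard [11], but this concerns computation time and holds already in the linear case, where little memory is needed. We know of no earlier result showing that a combinatorial amount of memory can be necessary to keep the error bounded.

In this manuscript, we determine how far the bank of [4] can be reduced in the generality of that paper. The observers with $p-q$ sensors can be discarded, by a fusion rule taken from the static problem of Mo and Sinopoli [12]. Our contribution is the converse: *in the worst case, no estimator with a continuous update can save even one further state.* The estimator need not be built from observers. It may be time-varying, know the initial state and use any output map, and it is asked only to keep its error bounded. We also give a bound in bits for arbitrary updates, and extend the analysis to extra redundancy and to attack isolation. All lower bounds concern deterministic estimators, worst-case bounded noise and sensors designed for the purpose.

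The construction works as follows. The sensors measure phases of an unstable state, so an estimator that slips by a full cycle never recovers. For each set $V$ of $2q$ sensors, there are two states between which only the sensors in $V$ give a clear verdict. An attacker holding half of $V$ can turn this verdict into a tie. The tie can be broken by an earlier, weak measurement, which we call a hint. However, the hints for all $\binom p{2q}$ sets arrive before it is known which one matters, and each could be pure noise. An observer that trusts $p-2q$ given sensors needs only one hint. An estimator that does not know whom to trust must keep them all. This is the pattern of the indexing problem in communication complexity [13]. We turn it into a dimension bound with the Borsuk–Ulam theorem, as is done in nonlinear approximation [14]. Splitting $V$ into two halves is the standard argument of [1].

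Section 2 fixes notation. Section 3 gives the setting, the upper bound and the main theorem. Section 4 proves a general lower bound and applies it. Section 5 treats isolation, and Section 6 concludes.

## 2. Notation

We write $[p]=\{1,\dots,p\}$. For a vector $v$, $|v|=\max_i|v_i|$, and $v^S$ collects the entries indexed by $S$. Using the Euclidean norm, as in [4], would change only the constants in the error bounds. For a sequence, $\|v\|_\infty=\sup_k|v(k)|$. The distance from $s\in\mathbb R$ to the nearest integer is $\langle s\rangle$, and $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$. Smooth means $C^\infty$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

## 3. Order of the Multi-Observer Estimator

Consider the system of [4],
$$
x^+=F(x,u,d),\qquad y_i=g_i(x,u,m_i,a_i),\quad i\in[p], \tag{1}
$$
with state $x\in\mathbb R^n$, scalar measurements $y_i$, disturbance $d$, noise $m$ and attack $a$. The input $u$ is a fixed, known sequence.

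**Assumption 1.** For known constants $\bar d$ and $\bar m$, we have $\|d\|_\infty\le\bar d$ and $\|m\|_\infty\le\bar m$. The unknown set $W=\{i:a_i\not\equiv0\}$ has at most $q$ elements, where $1\le q<p/2$.

A trajectory of (1) satisfying Assumption 1 is an *admissible run*. For $S\subseteq[p]$, consider
$$
z_S^+=\Gamma_S(z_S,y^S,u),\qquad \hat x_S=\eta_S(z_S,y^S,u),\qquad z_S\in\mathbb R^{l_S}. \tag{2}
$$

**Definition 1** (Local ISS Practical Observer, after [4, Definition 2]). System (2) is an *observer of order $l_S$ for $S$* if there are nonempty sets $\mathcal D_S(x)$, functions $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$, and $\nu\ge0$ with the following property. On every admissible run with $a^S\equiv0$ and $z_S(0)\in\mathcal D_S(x(0))$, the error $e_S=\hat x_S-x$ satisfies
$$
|e_S(k)|\le\beta(|e_S(0)|,k)+\gamma_1(\|m^S\|_\infty)+\gamma_2(\|d\|_\infty)+\nu,\qquad k\ge0.
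$$
The observer is *continuous* if $\Gamma_S$ is continuous in $(z_S,y^S)$.

We compare banks of observers with general estimators
$$
z(k+1)=\Gamma_k(z(k),y(k)),\qquad \hat x(k)=\eta_k(z(k),y(k)), \tag{3}
$$
where $z(k)$ lies in a set $Z_k$ and $\Gamma_k:Z_k\times\mathbb R^p\to Z_{k+1}$. Dependence on $k$ includes dependence on $u$.

**Definition 2** (Resilient Estimator). Estimator (3) is *resilient* if, for every $x(0)$, there is a $z(0)$ such that $e=\hat x-x$ is bounded on each admissible run from $x(0)$. It is *continuous of order $L$* if $Z_k\subseteq\mathbb R^L$ and $\Gamma_k$ is continuous for all $k$. The maps $\eta_k$ are arbitrary.

Resilience is much weaker than the ISS-like guarantee of [4, Theorem 2]. A bank of continuous observers is a continuous estimator under any selection rule, including the discontinuous rule of [4]. Some condition on $\Gamma_k$ is needed for the order to be meaningful, since a bijection $\mathbb R^L\to\mathbb R$ packs any state into one number.

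Let $1\le r\le p-2q$. Consider all systems (1) in which every set of $r$ sensors has a continuous observer of order at most $\ell$. Define $\Omega(p,q,r,\ell)$ as the supremum, over these systems, of the least order of a continuous resilient estimator.

The upper bound adapts the min–max rule of [12].

**Proposition 1.** *Let $\mathcal F$ be a family of sensor sets that have observers, such that every set of $2q$ sensors is disjoint from some member of $\mathcal F$. Define, coordinate by coordinate,*
$$
\hat x=\max_{Q\subset[p]:\ \operatorname{card}(Q)=q}\ \ \min_{S\in\mathcal F:\ S\cap Q=\emptyset}\hat x_S. \tag{4}
$$
*Then $|e(k)|\le\max\{|e_S(k)|:S\in\mathcal F,\ S\cap W=\emptyset\}$ on every admissible run.*

**Proof.** Call the right-hand side $E$ and fix a coordinate. If $Q\supseteq W$, every estimate in the minimum is attack-free, so the minimum is at least $x-E$. For any $Q$, some $S\in\mathcal F$ avoids $Q\cup W$, so the minimum is at most $x+E$. ∎

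Thus the observers with $p-2q$ sensors suffice, and (4) inherits their ISS bounds. Our main result is that this is optimal.

**Theorem 1.** *For all $q\ge1$, $p>2q$ and $\ell\ge1$,*
$$
\Omega(p,q,p-2q,\ell)=\ell\binom p{2q}.
$$

We deduce Theorem 1 from a more general statement in Section 4.

### 3.1 Examples

**Example 1.** Let $p=20$, $q=5$ and $\ell=1$. The bank of [4] has $200{,}260$ states. There is a scalar plant for which every continuous resilient estimator has at least $184{,}756$. In general, $\binom pq\le\binom p{2q}$ when $q\le p/3$, so in this range the bank of [4] is within a factor two of the worst-case optimum.

**Example 2.** Let $p=21$, $q=10$ and $\ell=1$. The bank of [4] has $352{,}737$ states, whereas the worst-case optimum is $21$.

## 4. Lower Bound for General Estimators

Let $V_1,\dots,V_N$ be a list of sets of $2q$ sensors, with repetitions allowed. For nonempty $S\subseteq[p]$, put
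$$
I_S=\{j\in[N]:V_j\cap S=\emptyset\}.
$$
We use systems of the form
$$
x^+=\lambda x+d,\qquad y_i=h_i(x,u)+m_i+a_i,\qquad u(k)=k\bmod T, \tag{5}
$$
with $x\in\mathbb R^n$, $\lambda=2^{1/T}$ and $\bar m=1$. Each $h_i(\cdot,u)$ is smooth and periodic in every coordinate, hence bounded and globally Lipschitz.

**Theorem 2.** *For every $n,N\ge1$ and every list $V_1,\dots,V_N$, there are a system (5), a bound $\bar d>0$, a constant $K$ and a time $k_*<T$ with the following properties.*

*(a) Every nonempty $S$ has a smooth observer. Its order is $n$ if $\operatorname{card}(I_S)\le1$, and $n(\operatorname{card}(I_S)+1)$ otherwise. On admissible runs with $a^S\equiv0$ and $|e_S(0)|\le0.04$,*
$$
|e_S(k)|\le\min\Big\{2,\ K\big(\lambda^{-k}|e_S(0)|+\|m^S\|_\infty+\|d\|_\infty\big)\Big\},\qquad k\ge0. \tag{6}
$$

*(b) Suppose that estimator (3) satisfies one of these conditions:*

- *(i) it is continuous of order less than $nN$;*
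- *(ii) $\operatorname{card}(Z_{k_*})<2^{nN}$.*

*Then, for every $z(0)$, there is an admissible run from $x(0)=0$ on which $d$, $m$ and $a$ vanish for $k\ge T$ and*
$$
\limsup_{k\to\infty}\lambda^{-k}|e(k)|\ge\tfrac12 .
$$

### 4.1 The Plant

Put $w=1/(250N)$ and $s_j=0.49+5jw$ for $j\in[N]$, so that $s_j\in(0.49,0.51]$. Fix smooth functions on $\mathbb R$ as follows.

- The function $b$ satisfies $b(s+1)=-b(s)$ and $|b|\le1$. It equals $1$ for $|s|\le w$ and $0$ for $\langle s\rangle\ge2w$.
- The function $c$ is $1$-periodic, with $0\le c\le1$ and $c(0)=1$. It equals $0$ for $\langle s\rangle\ge w$.
- The function $\sigma$ is odd, with $|\sigma|\le1$. It equals $1$ on $[1/2,\infty)$.
- The function $\chi$ satisfies $0\le\chi\le1$. It equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

The functions $b(\cdot-s_j)$ have disjoint supports, and so do the functions $c(\cdot-s_j)$. Define
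$$
\psi_i(s)=1-\sum_{j:\ i\notin V_j}c(s-s_j)\in[0,1],\qquad U_j=\{s:\langle s-s_j\rangle\le w\}.
$$
Then $\psi_i=1$ outside $\bigcup_jU_j$. If $i\in V_j$, then $\psi_i=1$ on $U_j$. If $i\notin V_j$, then $\psi_i(s_j)=0$.

Choose the constants
$$
\begin{gathered}
C=1+\operatorname{Lip}(\sigma)(1+\operatorname{Lip}(b)),\qquad \Lambda=6\pi+\operatorname{Lip}(c),\qquad \tau=20\max\{p,\ln(3000C)\},\\
M=\lceil200\tau^2\Lambda^2\rceil,\qquad \epsilon=\tau/M,\qquad A\ge10^4\tau .
\end{gathered} \tag{7}
$$
They satisfy $\epsilon\le1/200$, $\epsilon\Lambda\le1$ and $M\epsilon^2\Lambda^2\le1/200$.

A scalar $s$ is measured in four stages, in which sensor $i$ outputs $H_i(s)$:

| Stage | Number of steps | $H_i(s)$ |
|---|---|---|
| 1 (hints) | $N$ | $2b(s-s_j)$ at step $j$ |
| 2 (markers) | $N$ | $A\,b(s-s_j)^2$ at step $j$ |
| 3 (coarse phase) | $2M$ | $A\,\psi_i(s)\sin(\pi s+\varphi)$ |
| 4 (fine phase) | $2M$ | $A\sin(2\pi s+\varphi)$ |

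In Stages 3 and 4, $\varphi$ alternates between $0$ and $\pi/2$, starting with $0$. All these functions are $2$-periodic, and those of Stages 2 and 4 are $1$-periodic. Let $L_H$ be a common Lipschitz constant.

A *burst* consists of Stage 1 for each of the $n$ coordinates in turn, followed by Stages 2–4 for each coordinate in turn. It has $B=n(2N+4M)$ steps. A *frame* consists of $T_0$ idle steps followed by a burst. We set
$$
T_0=\lceil1020(1+L_H)B\rceil,\qquad T=T_0+B,\qquad k_*=T_0+nN,\qquad \bar d=\frac{0.51}{\sum_{t=1}^{T_0}\lambda^{-t}} .
$$
Every term of the last sum is at least $1/2$, so
$$
(1+L_H)B\bar d\le0.001. \tag{8}
$$

Let $\xi=\lambda^{-u}x$ be the normalized state. We put $h_i(x,u)=0$ at idle steps. At a burst step assigned to coordinate $\alpha$, we put $h_i(x,u)=H_i(\xi_\alpha)$. This defines (5). Each step adds $\lambda^{-u-1}d$ to $\xi$, and at the last step of a frame the result is also doubled.

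### 4.2 The Observers

Fix a nonempty $S$. Let $\bar y$, $\bar H$ and $\bar\psi$ be the averages of $y_i$, $H_i$ and $\psi_i$ over $i\in S$. The observer treats the coordinates separately, so we describe one of them. Its estimate obeys
$$
\hat x_S^+=\lambda\hat x_S+\lambda^{u+1}\Delta .
$$
Thus each step adds $\Delta$ to $\zeta=\lambda^{-u}\hat x_S$, and at the last step of a frame the result is also doubled. Put
$$
P_j(\zeta,v)=\tfrac1{10}\,\sigma\big(v-2b(\zeta-s_j)\big)\sin\pi(s_j-\zeta).
$$
The correction $\Delta$ is zero except at the following steps assigned to this coordinate.

- If $I_S=\{j\}$, then $\Delta=P_j(\zeta,\bar y)$ at step $j$ of Stage 1.
- If $\operatorname{card}(I_S)\ge2$, the observer has an additional state $v_j$ for each $j\in I_S$. It stores $\bar y$ in $v_j$ at step $j$ of Stage 1, and uses $\Delta=\chi(\bar y/A)P_j(\zeta,v_j)$ at step $j$ of Stage 2.
- In Stages 3 and 4, with $\omega=\pi$ and $\omega=2\pi$ respectively, it runs the phase-locked loop
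$$
\Delta=\frac\epsilon A\cos(\omega\zeta+\varphi)\big(\bar y-\bar H(\zeta)\big).
$$

The observer is smooth and has the stated order. The states $v_j$ are written before they are read, so their initial values are irrelevant. We first analyze a single burst, before the final doubling.

**Proposition 2.** *Suppose that, for some $s\in\mathbb R$ and $\mu\le3/2$, we have $|\bar y-\bar H(s)|\le\mu$ at every step of a burst assigned to the given coordinate. Suppose that $e=\zeta-s$ starts at $e_0$, with $|e_0|\le0.55$. Then*
$$
|e|\le\min\{0.7,\ 7C(|e_0|+\mu)\}
$$
*throughout the burst, and $|e|\le(|e_0|+\mu)/500$ at its end.*

**Proof.** Let $e_1,e_2,e_3$ be the errors after Stages 2, 3 and 4.

*Stages 1 and 2.* Since $\mu/A\le1/3$, the factor $\chi(\bar y/A)$ at step $j$ of Stage 2 vanishes unless $b(s-s_j)\ne0$. It equals $1$ if $s\in U_j$. Hence either type of observer makes at most one nonzero correction. Since $|P_j|\le0.1$ and $\sigma(0)=0$,
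$$
|e_1|\le0.65,\qquad |e_1|\le C(|e_0|+\mu). \tag{9}
$$
We claim that
$$
|e_1|\le0.47\quad\text{if } s\in U_j\text{ for some }j\in I_S. \tag{10}
$$
This is clear if $|e_0|\le0.35$. Otherwise write $s=s_j+\kappa+\theta$, with $\kappa\in\mathbb Z$ and $|\theta|\le w\le0.004$. Then $|e_0+\theta|\in[0.34,0.56]$, so $b(\zeta-s_j)=0$. The hint $v$ is within $3/2$ of $2(-1)^\kappa$, so $\sigma(v)=(-1)^\kappa$. The correction is therefore
$$
P_j(\zeta,v)=-\tfrac1{10}\sin\pi(e_0+\theta).
$$
Its sign is opposite to that of $e_0$, and its modulus lies in $[0.08,0.1]$. This proves (10).

*The loop.* Let $\psi=\bar\psi$ in Stage 3 and $\psi\equiv1$ in Stage 4. Put
$$
\Phi_\varphi(\zeta)=\cos(\omega\zeta+\varphi)\big[\psi(s)\sin(\omega s+\varphi)-\psi(\zeta)\sin(\omega\zeta+\varphi)\big].
$$
Then $|\Delta-\epsilon\Phi_\varphi(\zeta)|\le\epsilon\mu/A$. The function $\Phi_\varphi$ is $\Lambda$-Lipschitz and vanishes at $s$, and
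$$
\Phi_0(\zeta)+\Phi_{\pi/2}(\zeta)=-\psi(s)\sin\omega e .
$$
The first step of a pair moves $\zeta$ by at most $\epsilon(\Lambda|e|+\mu/A)$. So the pair takes $e$ to
$$
e''=e-\epsilon\psi(s)\sin\omega e+R,\qquad |R|\le\epsilon^2\Lambda^2|e|+3\epsilon\mu/A .
$$
For $0<|\omega e|\le0.98\pi$ we have $1/20\le\sin(\omega e)/e\le2\pi$. Hence, whenever $|\omega e|\le0.98\pi$,
$$
|e''|\le\big(1-\epsilon\psi(s)/20+\epsilon^2\Lambda^2\big)|e|+3\epsilon\mu/A .
$$
By (7), $\exp(M\epsilon^2\Lambda^2)\le1.01$ and $4\tau/A\le1/2500$. By induction, a stage entered with error $e_{\rm in}$ satisfies, after $t\le M$ pairs,
$$
|e|\le1.01\exp\big(-t\epsilon\psi(s)/20\big)|e_{\rm in}|+\mu/2500, \tag{11}
$$
provided that $1.01|e_{\rm in}|+0.0006\le0.98\pi/\omega$.

*Stage 3.* The proviso holds by (9). If $s\in U_j$ for some $j\in I_S$, then (10) and (11) give $|e_2|\le0.48$. Otherwise some $i\in S$ has $\psi_i(s)=1$, so $\bar\psi(s)\ge1/p$. Since $M\epsilon=\tau\ge20p$, (9) and (11) again give $|e_2|\le0.48$. In both cases, we also have $|e_2|\le2C(|e_0|+\mu)$.

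*Stage 4.* The proviso holds because $1.01\cdot0.48+0.0006\le0.49$. By (7) and (11),
$$
|e_3|\le\frac{2.02}{3000}(|e_0|+\mu)+\frac\mu{2500}\le\frac{|e_0|+\mu}{500}.
$$

Finally, between pairs, (11) gives $|e|\le\min\{0.66,\,3C(|e_0|+\mu)\}$. A single loop step changes $e$ by at most $\min\{3\epsilon,\,|e|+\mu\}$. This gives the bound throughout the burst. ∎

**Proof of Theorem 2(a).** Fix a coordinate. Let $E_f$ be the modulus of its error at time $fT$, and let $\delta=\|d\|_\infty/\bar d\le1$. Suppose that $E_f\le0.04$.

During the idle steps of frame $f$, we have $|\zeta-\xi|\le E_f+0.51\delta\le0.55$. Let $s$ be the value of $\xi$ at the start of the burst. By (8), $\xi$ stays within $0.001\delta$ of $s$ until the doubling, and Proposition 2 applies with $\mu=\|m^S\|_\infty+0.001\delta$. Therefore
$$
E_{f+1}\le2\Big(\frac{E_f+0.51\delta+\mu}{500}+0.001\delta\Big)\le\frac{E_f+\|m^S\|_\infty+2\delta}{250}\le0.04 .
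$$
By induction, this holds for every $f$, and
$$
E_f\le250^{-f}E_0+(\|m^S\|_\infty+2\delta)/249 .
$$
Since $\lambda^u\le2$, Proposition 2 bounds the error within frame $f$ both by $2$ and by $16C(E_f+\|m^S\|_\infty+\delta)$. For $k$ in that frame, $250^{-f}\le2\lambda^{-k}$. This proves (6). ∎

### 4.3 Loss of Lock

We use the Borsuk–Ulam theorem [15]: a continuous map from the unit sphere of $\mathbb R^D$ to $\mathbb R^L$, with $L<D$, takes the same value at some pair of antipodal points. By radial projection, the sphere may be replaced by the boundary of $[-1,1]^D$.

**Proof of Theorem 2(b).** For $v=(v_{\alpha j})\in[-1,1]^{nN}$, feed the estimator the following record. All sensors report $0$ during the first $T_0$ steps. At step $j$ of Stage 1 for coordinate $\alpha$, all sensors report $v_{\alpha j}$. Let $G(v)=z(k_*)$ be the resulting state.

There are vectors $v^{(1)},v^{(2)}$ and an index $(\alpha,j)$ such that
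$$
G(v^{(1)})=G(v^{(2)}),\qquad v^{(1)}_{\alpha j}=1,\qquad v^{(2)}_{\alpha j}=-1. \tag{12}
$$
Under (i), $G$ is continuous, and (12) follows from the Borsuk–Ulam theorem. Under (ii), two vertices of the cube have the same image.

We build two runs from $x(0)=0$, indexed by $\iota=1,2$. Put $s^{(1)}=s_j$ and $s^{(2)}=s_j-1$. Both have modulus at most $0.51$. In run $\iota$, take $d_\alpha(k)=\bar d\,s^{(\iota)}/0.51$ for $k<T_0$, and let all other disturbance values be zero. Then
$$
x^{(\iota)}_\alpha(k)=\lambda^ks^{(\iota)},\qquad k\ge T_0, \tag{13}
$$
and the other coordinates remain zero.

In Stage 1 of the first frame, every noise-free output is zero except at the step $(\alpha,j)$. There it equals $2$ in run 1 and $-2$ in run 2. At that step, let the noise on every sensor be $-1$ in run 1 and $1$ in run 2. At the other Stage 1 steps of the first frame, let it be the corresponding entry of $v^{(\iota)}$. At all other times let $m=0$. Run $\iota$ then produces the record defined by $v^{(\iota)}$, without any attack. By (12), the estimator has the same state at time $k_*$ in both runs.

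Now consider Stage 3 for coordinate $\alpha$ in the first frame, and put $Y=A\sin(\pi s_j+\varphi)$. Sensors outside $V_j$ output zero in both runs. Sensors in $V_j$ output $Y$ in run 1 and $-Y$ in run 2. Split $V_j$ into two sets $W_1,W_2$ of size $q$. During this stage only, apply the attacks
$$
a_i=-2Y\quad(i\in W_1)\ \text{ in run 1},\qquad a_i=2Y\quad(i\in W_2)\ \text{ in run 2}. \tag{14}
$$
In both runs, $W_1$ now reports $-Y$ and $W_2$ reports $Y$. Both runs are admissible.

All other measurements from time $k_*$ on also agree. Steps assigned to other coordinates measure the same value. In the first frame, Stages 2 and 4 are $1$-periodic and $s^{(1)}-s^{(2)}=1$. In frame $f\ge1$, the two values of $\xi_\alpha$ differ by $2^f$, and all outputs are $2$-periodic.

Hence $\hat x(k)$ is the same in both runs for every $k\ge k_*$. By (13), the norms of the two errors sum to at least $\lambda^k$. In one of the runs, $|e(k)|\ge\lambda^k/2$ infinitely often. ∎

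On every admissible run from $x(0)=0$, we have $|x(k)|\le2$ for $k\le k_*$. So the bound of $nN$ bits in (ii) is not caused by the growth of the state.

### 4.4 Applications

**Proof of Theorem 1.** For the upper bound, apply Proposition 1 to all sets of $p-2q$ sensors. For the lower bound, apply Theorem 2 with $n=\ell$, listing each of the $N=\binom p{2q}$ sets of $2q$ sensors once. Every $S$ with $\operatorname{card}(S)\ge p-2q$ has $\operatorname{card}(I_S)\le1$, and hence a smooth observer of order $\ell$. By (b), no continuous estimator of order less than $\ell N$ is resilient. ∎

**Remark 1.** The hypotheses of [4] differ from ours in two formal respects, and the example can be made to satisfy both.

First, the observer bound in [4] is stated for all bounded $d$ and $m$. Saturating these signals at $\bar d$ and $1$ inside $F$ and $g_i$ gives this, and does not change the two runs above.

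Second, $q$ in [4] is the largest integer for which the required observers exist. This is automatic if $p-2q=1$. Otherwise, fix a set $S_0$ of $p-2q-1$ sensors. Append $V_{N+1}=[p]\setminus S_0$ to the list, and omit its Stage 1 steps. Every set of at least $p-2q$ sensors meets $V_{N+1}$, so the proof of (a) for these sets is unchanged. So is the proof of (b), using the original $nN$ hints. However, $S_0$ sees identical outputs on the two noise-free, attack-free runs (13) with $j=N+1$. It therefore has no observer, and $q$ is maximal.

One might hope that extra redundancy removes the combinatorial cost. The next result measures how much it helps.

**Theorem 3.** *Let $q\ge1$, $1\le r\le p-2q$ and $\ell\ge p$. Put $\rho=\binom p{2q}\big/\binom{p-r}{2q}$. Then*
$$
\lfloor\ell\rho/6\rfloor\le\Omega(p,q,r,\ell)\le\ell\lceil p\rho\rceil .
$$
*The lower bound holds already for scalar plants of the form (5).*

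**Proof.** An $r$-set and a $2q$-set, one fixed and the other uniformly random, are disjoint with probability $1/\rho$.

For the upper bound, we use the standard random covering argument. Draw $\lceil p\rho\rceil$ independent $r$-sets. A given $2q$-set meets all of them with probability at most $\exp(-p)<2^{-p}$. By the union bound, some outcome satisfies the hypothesis of Proposition 1.

For the lower bound, put $N=\lfloor\ell\rho/6\rfloor$. We have $N\ge1$, since $\ell\rho\ge p^2/(p-2)\ge8$. Draw $V_1,\dots,V_N$ independently and uniformly. For a given $r$-set $S$,
$$
\Pr\big[\operatorname{card}(I_S)\ge\ell\big]\le\binom N\ell\rho^{-\ell}\le\Big(\frac{3N}{\ell\rho}\Big)^{\ell}\le2^{-p}.
$$
There are fewer than $2^p$ such sets. Hence some list has $\operatorname{card}(I_S)\le\ell-1$ for all of them. Apply Theorem 2 with $n=1$. ∎

Note that $\rho\ge(1-r/p)^{-2q}\ge\exp(2qr/p)$. The worst-case order in Theorem 3 is therefore exponential in $p$ whenever $q$ and $r$ are fixed positive fractions of $p$, however small.

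## 5. Limits on the Isolation of Attacked Sensors

The bank is also used in [4, Section 5] to identify the attacked sensors. Call a system (3), with a fixed $z(0)$, an *isolator* if its output is a set $\hat W(k)\subseteq[p]$. It is *sound* if $\hat W(k)\subseteq W$ for all $k$, on every admissible run from $x(0)=0$. In the following result, $A$ may be chosen arbitrarily large while $\bar m=1$.

**Theorem 4.** *Consider the system constructed for Theorem 2, and a sound isolator satisfying (i) or (ii). There is an admissible run from $x(0)=0$ with the following properties.*

1. *Exactly $q$ sensors are attacked, each with $\|a_i\|_\infty\ge A$.*
2. *The isolator outputs $\hat W(k)=\emptyset$ for all $k$.*
3. *Every admissible run from $x(0)=0$ with the same measurements has the same attacked set.*

**Proof.** Construct runs 1 and 2 of Section 4.3 for the isolator. We show that run 1 has these properties. The first follows from (14) with $\varphi=0$.

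Before time $k_*$, run 1 coincides with an attack-free run, so soundness gives $\hat W(k)=\emptyset$. From time $k_*$ on, the isolator has the same output in both runs, so $\hat W(k)\subseteq W_1\cap W_2=\emptyset$. This proves the second property.

For the third, take an admissible run from $x(0)=0$ with the same measurements and attacked set $W'$. The set $S=[p]\setminus(W_1\cup W')$ is nonempty and attack-free in both this run and run 1. Its observer, started at zero, produces the same estimates on both. By Proposition 2, its normalized estimate of coordinate $\alpha$ at the end of the first burst is within $0.0041$ of each run's value of $\xi_\alpha$ at the start of that burst. By (8), the new run therefore has $|\xi_\alpha-s_j|\le0.01$, and so $\xi_\alpha\in(0,1)$, throughout the burst.

At a Stage 3 step for coordinate $\alpha$ with $\varphi=0$, its noise-free outputs are thus nonnegative, and its unattacked sensors report at least $-1$. But each sensor in $W_1$ reports $-A\sin\pi s_j<-1$. Hence $W_1\subseteq W'$. Since $\operatorname{card}(W')\le q$, we get $W'=W_1$. ∎

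By the third property, the measurements do identify the attacked sensors. The isolator fails only because it cannot retain enough of them.

## 6. Conclusion

For nonlinear systems in which every $p-2q$ sensors admit a continuous local ISS observer of order at most $\ell$, the worst-case order of a continuous resilient estimator is exactly $\ell\binom p{2q}$. One of the two layers of the bank in [4] can be removed, and the other is optimal. When $\ell\ge p$, extra redundancy replaces $\binom p{2q}$ by $\binom p{2q}/\binom{p-r}{2q}$, up to a factor $O(p)$. Sound isolation meets the same memory obstruction.

The examples rely on the locality that [4] permits. Their period and Lipschitz constants grow with $N$, and the noise reaches its prescribed bound. We make no claim about systems with global observers or about noise-free systems. The results show that any smaller continuous design must use structure beyond the existence of subset observers, as the designs in [7–9] do.
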